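# Sharp Rank Exponents for Multi-Axis State Space Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Baron, Zimerman and Wolf proved that the eight parameters of their 2-D state space layer can produce a full-rank kernel. We quantify this theorem for any number $M$ of axes, allowing approximation error. On a grid of side $L$, a non-expansive Roesser model with one state per axis can require $(1-\varepsilon^2)L^{\lfloor M/2\rfloor}$ separable terms at relative error $\varepsilon$. Conversely, for any fixed state size, $O(L^{M/2}\log^{M/2-1}(L/\varepsilon))$ terms suffice, uniformly over all non-expansive models. The exponent is therefore exactly $M/2$ in every even dimension. With one state per axis, every matricization has full rank for almost all parameters, and the exact rank is then $\Theta(L^{\lfloor M/2\rfloor})$ for $M\le4$. Finally, under the normalization of the original 2-D layer, the largest approximate rank is $\Theta(\min\{L,\sqrt{L\log(1/\varepsilon)}\})$.

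## 1 Introduction

Global convolution layers generate large kernels from few parameters. For data with several axes, there are two state space constructions: (i) S4ND [2] forms outer products of 1-D kernels, and (ii) the 2-D SSM [1] runs a recurrence that couples the axes. The theorem separating them, Theorem 4.1 of [1], exhibits one parameter setting whose kernel is an invertible Pascal matrix.

That example leaves three questions open. It does not say whether the gap survives approximation, what the normalization used in training costs, or what happens with more axes. The last question is substantial, since a generic tensor with $M$ axes of length $L$ has rank of order $L^{M-1}$.

**Our main contribution** is a pair of bounds on the largest approximate rank of a Roesser kernel whose state matrix has norm at most one:

$$(1-\varepsilon^2)\,L^{\lfloor M/2\rfloor}\ \le\ \max\operatorname{rank}_\varepsilon(K)\ \le\ c\,L^{M/2}\log^{M/2-1}(L/\varepsilon).$$

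The lower bound uses $M^2+2M$ scalars. The upper bound allows dense state matrices, and $c$ depends only on $M$ and the state size. It requires no stability margin and no genericity. Its proof writes the kernel as an integral of separable wave packets and counts the relevant packets by a symplectic volume estimate.

We complement this with (i) bounds on the exact rank, which are of optimal order for two, three and four axes, and (ii) an analysis of entrywise normalization, which lowers the exponent to $1/2$ in every dimension.

## 2 Background and Notations

**Roesser's model.** The model [4] keeps a state in $\mathbb C^N$ for each of $M\ge2$ axes. Put $\nu=MN$, and write $v_m\in\mathbb C^N$ for the $m$-th block of $v\in\mathbb C^\nu$. Given $A\in\mathbb C^{\nu\times\nu}$, a column $B$ and a row $C$, the recurrence is

$$(x_n)_m=(Ax_{n-e_m})_m+B_mu_n,\qquad y_n=Cx_n,\qquad n\in\mathbb N^M,$$

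with zero states outside $\mathbb N^M$. For $M=2$ and $N=1$, this is the recurrence used in the proof of Theorem 4.1 of [1]. As there, the skip connection is omitted.

The output is a convolution of the input with the coefficients of

$$F(z)=C(I-ZA)^{-1}B=\frac{P(z)}{Q(z)},\qquad Z=\operatorname{diag}(z_1I_N,\dots,z_MI_N),\quad Q=\det(I-ZA).$$

Both $P$ and $Q$ have degree at most $N$ in each variable.

**Two constraints.** The model is *non-expansive* if $\|A\|\le1$ in the spectral norm. For $N=1$, it is *normalized* if all entries of $A$ have modulus at most $1/M$. When $M=2$, this covers the real and complex parameterizations of [1], which bound the entries by one and then halve them. Normalized models are non-expansive, because $\|A\|_F\le1$.

### 2.1 Notation

**Kernels.** The kernel $K$ consists of the coefficients of $F$ indexed by $\{0,\dots,L-1\}^M$, where $L\ge2$. The kernel of $1/Q$ is denoted by $G$. We identify tensors with elements of

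$$\mathcal R=\mathbb C[z_1,\dots,z_M]/(z_1^L,\dots,z_M^L),$$

so that $K=PG$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, and $|v|$ is the Euclidean norm. The letter $c$ denotes positive constants that depend only on $M$ and $N$.

**Rank.** The rank of a tensor is the least number of products $f_1(z_1)\cdots f_M(z_M)$ that sum to it. It is submultiplicative in $\mathcal R$. A tensor in a product of $M$ spaces of dimension at most $k$ has rank at most $k^{M-1}$. We set

$$\operatorname{rank}_\varepsilon(K)=\min\{\operatorname{rank}T:\ \|K-T\|_F\le\varepsilon\|K\|_F\}.$$

A *matricization* uses some axes as the row index and the others as the column index. Its rank is at most the tensor rank.

### 2.2 Other related work

**Expressiveness of convolution layers.** Cohen, Sharir and Shashua [5] study tensor rank through matricizations and pass from one example to almost all parameters. We use both devices. Zimerman and Wolf [3] show that multi-dimensional Hyena filters of hidden width at least $2ML$ attain ranks up to $L$. Their comparison table has no result for the 2-D SSM beyond two axes. Pauli, Gramlich and Allgöwer [6] realize arbitrary finite kernels as Roesser models, with a state size that grows with the kernel. We know of no earlier determination of the rank exponent at fixed state size for $M\ge3$.

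**Structured low-rank approximation.** Our 2-D upper bound adapts the displacement method of Beckermann and Townsend [7], and the matching lower bound uses the discrete Laguerre basis [14]. The three-axis decomposition is related to Vandermonde decompositions of Hankel tensors [8].

**Wave packets.** The Gaussian integral below is the classical coherent-state form [9] of MacMahon's master theorem. The principle that a smooth Lagrangian in an $M$-axis phase space meets about $L^{M/2}$ wave packets is familiar from microlocal analysis; see [10] for such decompositions. Bounding volumes and covering numbers through semialgebraic multiplicities follows [11]. Our additional step is Lemma 3.2, which gives the count uniformly in $A$, even when the underlying set is singular or nearly degenerate.

## 3 Method

Throughout this section $\|A\|\le1$, and $E=(I-A^*A)^{1/2}$.

### 3.1 The Kernel as an Integral of Separable Kernels

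For $v\in\mathbb C^\nu$, define

$$w_m=v_m^*(Av)_m=|w_m|\tau_m,\qquad \zeta_m(v)=\sqrt{|w_m|}\,\tau_m,\qquad \Delta(v)=|v|^2-\sum_m|w_m|.$$

Here $|\tau_m|=1$, with $\tau_m=1$ if $w_m=0$. Let $\tau v$ be the vector with blocks $\tau_mv_m$. Expanding the squares gives

$$2\Delta(v)=|Av-\tau v|^2+|Ev|^2\ge0. \tag{1}$$

For $\|T\|<1$ we have $\pi^{-\nu}\int e^{-|v|^2+v^*Tv}\,dv=1/\det(I-T)$. This follows by diagonalization for Hermitian $T$, and by analytic continuation in general.

Take $T=ZA$, so that $v^*Tv=\sum_m z_mw_m$. For $\max_m|z_m|<1$, the power series of the integrand is dominated by $e^{-(1-\max_m|z_m|)|v|^2}$. Hence

$$G_n=\pi^{-\nu}\int e^{-|v|^2}\prod_m\frac{w_m^{n_m}}{n_m!}\,dv. \tag{2}$$

Define the wave packet $p(\zeta)\in\mathbb C^L$ by $p(\zeta)_j=e^{-|\zeta|^2}(\zeta|\zeta|)^j/j!$. It satisfies $\|p(\zeta)\|_\infty\le1$, and (2) becomes

$$G=\pi^{-\nu}\int e^{-\Delta(v)}\,p(\zeta_1(v))\otimes\cdots\otimes p(\zeta_M(v))\,dv. \tag{3}$$

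### 3.2 Counting Wave Packets

For $1\le\rho\le R$, let

$$\Omega=\{v:\ |v|\le R,\ 2\Delta(v)\le\rho^2\}.$$

The first lemma says that nearby packets almost lie in a small subspace. The second says that, at resolution $\rho$, the set $\zeta(\Omega)\subset\mathbb C^M$ occupies at most half of the $2M$ real dimensions.

**Lemma 3.1.** *For every disc of radius $\rho\ge1$ in $\mathbb C$, there are a subspace $V\subset\mathbb C^L$ of dimension at most $30\rho^2$ and a continuous map $\tilde p$ from the disc to $V$ such that $\|p(\zeta)-\tilde p(\zeta)\|_\infty\le e^{-\rho^2}$.*

**Lemma 3.2.** *The set $\zeta(\Omega)$ can be covered by at most $c(R/\rho)^M$ polydiscs of radius $\rho$.*

The proofs are in Appendices A and B.

### 3.3 Assembling the Approximation

**Proposition 3.3.** *Let $\rho\ge1$ and $R^2=4(ML+\rho^2)$. If $H$ polydiscs of radius $\rho$ cover $\zeta(\Omega)$, then some tensor $\tilde G$ satisfies*

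$$\operatorname{rank}\tilde G\le H(30\rho^2)^{M-1},\qquad \|G-\tilde G\|_\infty\le cR^{2\nu}e^{-\rho^2/2}.$$

*Proof.* We have $t^j/j!\le2^je^{t/2}$ for $t\ge0$. Thus the integrand in (2) has modulus at most $2^{ML}e^{-|v|^2/2}$, and the region $|v|>R$ contributes at most

$$2^{ML}e^{-R^2/4}4^\nu\le4^\nu e^{-\rho^2}.$$

By (3), the part of the ball $|v|\le R$ outside $\Omega$ contributes at most $R^{2\nu}e^{-\rho^2/2}$.

Partition $\Omega$ into $H$ measurable sets, each mapped by $\zeta$ into one polydisc. On each set, replace the $M$ packets in (3) by their approximations from Lemma 3.1. This changes each entry of the integrand by at most $M2^{M-1}e^{-\rho^2}$.

The modified integral over one set lies in a product of $M$ spaces of dimension at most $30\rho^2$. Its rank is therefore at most $(30\rho^2)^{M-1}$. Let $\tilde G$ be the sum of these $H$ integrals. ∎

## 4 Model Analysis

### 4.1 Expressiveness

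**Approximate rank and S4ND.** An S4ND kernel with a rank-$r$ readout is a sum of $r$ outer products [2]. Conversely, a 1-D SSM with $L$ distinct modes expresses any vector of length $L$, by Vandermonde interpolation. So $\operatorname{rank}_\varepsilon(K)$ is the least readout rank with which S4ND approximates $K$ when its state size is unrestricted.

**Theorem 4.1 (approximate rank).** *Fix $M\ge2$ and $N\ge1$. For all $L\ge2$ and $0<\varepsilon<1$:*

*(i) Some real non-expansive model has $\operatorname{rank}_\varepsilon(K)\ge(1-\varepsilon^2)L^{\lfloor M/2\rfloor}$.*

*(ii) Every non-expansive model has $\operatorname{rank}_\varepsilon(K)\le c\,L^{M/2}\log^{M/2-1}(L/\varepsilon)$.*

For even $M$, the largest approximate rank is thus $L^{M/2+o(1)}$, whether $\varepsilon$ is constant or inverse polynomial in $L$.

**Theorem 4.2 (exact rank).** *Let $N=1$, with no constraint on $A$.*

*(i) For almost all real parameters, and for almost all complex parameters, every matricization of $K$ has full rank for every $L$. In particular, $\operatorname{rank}K\ge L^{\lfloor M/2\rfloor}$.*

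*(ii) For $M\ge3$ and all parameters, $\operatorname{rank}K\le3\cdot2^{M-3}(M-1)!\,L^{M-2}$.*

For almost all parameters, the rank is therefore $L$ with two axes, between $L$ and $6L$ with three, and between $L^2$ and $36L^2$ with four. A generic tensor has rank at least $L^{M-1}/M$, by counting dimensions. Hence the full-rank theorem of [1] extends to all matricizations in all dimensions, but its analogue for tensor rank fails for every $M\ge3$ and large $L$.

**Theorem 4.3 (normalized models).** *Let $N=1$ and $0<\varepsilon\le1/4$. Let $r_M(L,\varepsilon)$ be the maximum of $\operatorname{rank}_\varepsilon(K)$ over normalized models.*

*(i) For two axes,*

$$\tfrac1{10}\min\Big\{L,\sqrt{L\log(1/\varepsilon)}\Big\}\ \le\ r_2(L,\varepsilon)\ \le\ \min\Big\{L,\ 2\Big\lceil\sqrt{7L\log(1/\varepsilon)}\Big\rceil\Big\}.$$

*(ii) For every $M$, we have $r_M(L,\varepsilon)\le c\sqrt L\,\log^{M-3/2}(L/\varepsilon)$. Moreover, $r_M(L,L^{-2M})\ge c^{-1}\sqrt{L\log L}$ for large $L$.*

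*Both lower bounds are attained with all entries of $A$ in $(0,1/M)$.*

We prove Theorem 4.1(ii) here. Theorems 4.1(i) and 4.2 are proved in Appendix C, and Theorem 4.3 in Appendix D.

*Proof of Theorem 4.1(ii).* Put $\ell=\log(L/\varepsilon)$. If $L\le N$ or $\ell>L$, the bound $\operatorname{rank}K\le L^{M-1}$ suffices. So assume $L>N$ and $\ell\le L$.

On the unit torus $|Q|\le2^\nu$, so the coefficients of $Q$ have modulus at most $2^\nu$. Since $L>N$, the identity $P=QK$ in $\mathcal R$ determines every coefficient of $P$. It follows that $\|P\|_1\le c\|K\|_F$.

Apply Proposition 3.3 with $\rho^2=a\ell$, where $a\ge2$. Then $R^2\le4(M+a)L$, and

$$\|K-P\tilde G\|_F\le\|P\|_1L^{M/2}\|G-\tilde G\|_\infty\le c\,(M+a)^\nu L^{\nu+M/2}(\varepsilon/L)^{a/2}\,\|K\|_F.$$

As $L\ge2$, this is at most $\varepsilon\|K\|_F$ for a sufficiently large $a=a(M,N)$. The polynomial $P$ has at most $(N+1)^M$ monomials, so Lemma 3.2 gives

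$$\operatorname{rank}(P\tilde G)\le c\,(R/\rho)^M\rho^{2M-2}\le c\,L^{M/2}\ell^{M/2-1}.\qquad∎$$

### 4.2 The Cost of Normalization

The halving rule in [1] prevents the kernel from exploding, and that paper leaves the optimal normalization open. The weaker constraint $\|A\|\le1$ also prevents explosion. Indeed, $K_n$ is a Fourier coefficient of $C(ZA)^{n_1+\dots+n_M}B$ on the torus, so $|K_n|\le|C||B|$.

With two axes, $N=1$ and fixed $\varepsilon\le1/4$, the spectral constraint permits approximate rank $\Theta(L)$, the largest possible order. The halving rule permits only $\Theta(\sqrt L)$, even with complex parameters.

## 5 Limitations

For odd $M$, the bounds in Theorem 4.1 differ by a factor $\sqrt L$, apart from logarithms. Theorem 4.2 closes this gap only for $M=3$ and $N=1$. The order of the exact rank remains open for $M\ge5$.

The constant in Lemma 3.2 is not computed, so the upper bound concerns fixed $M$ and $N$. The parameters attaining the approximate lower bounds may depend on $L$ and $\varepsilon$, and $B,C$ are unconstrained. All results concern a single channel and scan direction, and they do not address trainability.

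## 6 Conclusions

Coupling the axes of a state space model gives an advantage over separable kernels that survives constant relative error. For non-expansive models of fixed state size in even dimension, the largest such advantage is $L^{M/2+o(1)}$. Entrywise normalization reduces it to $L^{1/2+o(1)}$ at most, which suggests testing spectral normalization in its place.

## A Local Approximation of Wave Packets

*Proof of Lemma 3.1.* For $|\gamma|=1$ we have $p(\gamma\zeta)_j=\gamma^jp(\zeta)_j$. We may therefore assume that the disc is centered at $s\ge0$. Put $t=2\rho(2s+\rho)$. For $\zeta$ in the disc, $w=\zeta|\zeta|$ satisfies

$$|w-s^2|\le|\zeta|\,|\zeta-s|+s\,\big||\zeta|-s\big|\le t/2.$$

The vector function $h(w)=(e^{-w}w^j/j!)_{j<L}$ is entire. It satisfies

$$\|h(w)\|_\infty\le e^{|w|-\operatorname{Re}w},\qquad p(\zeta)=e^{w-|w|}h(w),\qquad |e^{w-|w|}|\le1.$$

We bound $h$ on the larger disc $|w-s^2|\le t$.

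- If $s\le\rho$, then $|w|-\operatorname{Re}w\le2t\le12\rho^2$.
- If $s>\rho$, the inequality $|w|\le(|w|^2+s^4)/(2s^2)$ gives $|w|-\operatorname{Re}w\le|w-s^2|^2/(2s^2)\le18\rho^2$.

Let $h_k$ consist of the first $k=\lceil29\rho^2\rceil$ terms of the Taylor series of $h$ at $s^2$. By Cauchy's estimate, for $|w-s^2|\le t/2$,

$$\|h(w)-h_k(w)\|_\infty\le2^{1-k}e^{18\rho^2}\le e^{-\rho^2}.$$

Take $\tilde p(\zeta)=e^{w-|w|}h_k(w)$, and let $V$ be the span of the $k$ Taylor coefficients. ∎

## B The Covering Bound

We use three standard facts about semialgebraic maps [12, Chapters 3, 6 and 7].

- **(S1)** A semialgebraic surjection has a semialgebraic section.
- **(S2)** A semialgebraic map on $Y\subset\mathbb R^k$ is $C^1$ on some set $Y'\subset Y$ that is open in $\mathbb R^k$ and has $Y\setminus Y'$ of measure zero.
- **(S3)** The number of connected components of the fibers of a semialgebraic map is bounded.

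*Proof of Lemma 3.2.*

**Step 1: reduction to a volume.** For $v\in\Omega$, (1) gives $|Av-\tau v|\le\rho$ and $|Ev|\le\rho$. Thus

$$\big||w_m|-|v_m|^2\big|=\big|v_m^*\big((Av)_m-\tau_mv_m\big)\big|\le\rho|v_m|.$$

Dividing by $\sqrt{|w_m|}+|v_m|$, when this is nonzero, yields

$$\big|\zeta_m(v)-|v_m|\tau_m\big|\le\rho. \tag{4}$$

The same bound is trivial when $v_m=0$.

We now treat the phases as independent variables. Consider the smooth real algebraic manifold

$$X=\mathbb R^M\times(S^{2N-1})^M\times(S^1)^M\times\mathbb C^M,$$

with points $(s,\xi,\tau,\eta)$. On $X$, define $v_m=s_m\xi_m$ and

$$\Phi=s\tau+\eta\in\mathbb C^M,\qquad\text{where } s\tau=(s_m\tau_m)_m.$$

Let $X_0\subset X$ be given by

$$|s|\le R,\qquad|Av-\tau v|\le\rho,\qquad|Ev|\le\rho,\qquad\|\eta\|_\infty\le2\rho,$$

and put $Y=\Phi(X_0)$. By (4), $Y$ contains every polydisc of radius $\rho$ centered in $\zeta(\Omega)$.

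Choose a maximal subset of $\zeta(\Omega)$ whose points are more than $\rho$ apart in the maximum norm. The polydiscs of radius $\rho$ around these points cover $\zeta(\Omega)$. Those of radius $\rho/2$ are disjoint and lie in $Y$. It therefore suffices to prove

$$\operatorname{vol}(Y)\le c(R\rho)^M. \tag{5}$$

**Step 2: an identity of 2-forms.** For a smooth complex vector function $f$ on $X$, let

$$\omega(f)=\sum_jd\operatorname{Re}f_j\wedge d\operatorname{Im}f_j=\tfrac12\,d\operatorname{Im}(f^*df).$$

Since $A^*A+E^*E=I$, we have $\omega(v)=\omega(Av)+\omega(Ev)$.

Put $\vartheta_m=\operatorname{Im}(\bar\tau_m\,d\tau_m)$. Then

$$\operatorname{Im}\big((\tau v)^*d(\tau v)\big)-\operatorname{Im}(v^*dv)=\sum_ms_m^2\vartheta_m=\operatorname{Im}\big((s\tau)^*d(s\tau)\big),$$

so $\omega(s\tau)=\omega(\tau v)-\omega(v)$. Combining the two identities gives

$$\omega(\Phi)=\big[\omega(\Phi)-\omega(s\tau)\big]+\big[\omega(\tau v)-\omega(Av)\big]+\big[\omega(0)-\omega(Ev)\big].$$

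Each bracket has the form $\omega(f)-\omega(g)$. On $X_0$, the coordinates of $f-g$ have modulus at most $2\rho$, and those of $f$ and $g$ have modulus at most $3R$. For scalar functions $f=f'+if''$ and $g=g'+ig''$,

$$df'\wedge df''-dg'\wedge dg''=d(f'-g')\wedge df''+d(f''-g'')\wedge d(-g').$$

Consequently, with $J=2M+4\nu$,

$$\omega(\Phi)=\sum_{j=1}^Jd\alpha_j\wedge d\beta_j\quad\text{on }X,\qquad |\alpha_j|\le2\rho,\ \ |\beta_j|\le3R\quad\text{on }X_0. \tag{6}$$

The functions $\alpha_j,\beta_j$ are real polynomials in the real coordinates of $X$, $A$ and $E$.

**Step 3: integration.** Regard $\lambda=(A,E,R,\rho)$ as a variable in a semialgebraic parameter set. Apply (S1) to the map $(\lambda,x)\mapsto(\lambda,\Phi(x))$, where $x\in X_0(\lambda)$. We obtain sections $\sigma_\lambda:Y\to X_0$ of $\Phi$ that are jointly semialgebraic in $(\lambda,y)$.

For $\mathbf j=(j_1,\dots,j_M)\in\{1,\dots,J\}^M$, define

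$$\Psi_{\lambda,\mathbf j}=(\alpha_{j_1},\beta_{j_1},\dots,\alpha_{j_M},\beta_{j_M})\circ\sigma_\lambda:\ Y\to\mathbb R^{2M}.$$

Its image lies in a box of volume $(24R\rho)^M$. Apply (S3) to $(\lambda,y)\mapsto(\lambda,\Psi_{\lambda,\mathbf j}(y))$. It shows that every fiber of $\Psi_{\lambda,\mathbf j}$ has at most $c$ isolated points, with $c$ independent of $\lambda$.

Fix $\lambda$, and take $Y'$ from (S2) for $\sigma_\lambda$. A point of $Y'$ where the Jacobian of $\Psi_{\lambda,\mathbf j}$ is nonzero is isolated in its fiber. The area formula therefore gives

$$\int_{Y'}|\det D\Psi_{\lambda,\mathbf j}|\le c\,(24R\rho)^M.$$

Since $\Phi\circ\sigma_\lambda$ is the identity, the pullback of $\omega(\Phi)$ to $Y'$ is the standard symplectic form. Its $M$-th exterior power is $M!$ times the volume form. Pulling back (6) and taking this power gives

$$M!=\sum_{\mathbf j}\det D\Psi_{\lambda,\mathbf j}\qquad\text{on }Y'.$$

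Integrating over $Y'$ proves (5). ∎

## C Expressiveness

### C.1 Lower bounds

It suffices to take $N=1$, since additional states can be set to zero. For $1\le k\le M/2$, let the nonzero entries of $A$ be

$$A_{2j-1,2i}=1\quad(1\le i\le j\le k),\qquad A_{2j,2j-1}=1\quad(1\le j\le k).$$

Take $B=e_2$ and $C=(e_2+e_4+\dots+e_{2k})^{\mathsf T}$.

Write $\hat x=(I-ZA)^{-1}B$ and $F_j=\hat x_2+\hat x_4+\dots+\hat x_{2j}$. The equation $\hat x=ZA\hat x+B$ gives

$$F_1=1+z_1z_2F_1,\qquad F_j-F_{j-1}=z_{2j-1}z_{2j}F_j\quad(j\ge2).$$

Hence

$$F=F_k=\prod_{j=1}^k\frac1{1-z_{2j-1}z_{2j}}. \tag{7}$$

With axes $1,3,\dots,2k-1$ as the row index, the matricization of this kernel is an identity matrix of size $L^k$, padded with zero columns.

*Proof of Theorem 4.2(i).* Fix $L$ and a split of the axes whose smaller side has $k$ axes. After relabeling the axes, (7) shows that some minor of order $L^k$ is a nonzero polynomial in $(A,B,C)$. Its zero set has measure zero over both $\mathbb R$ and $\mathbb C$. Take the countable union over all $L$ and all splits. ∎

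*Proof of Theorem 4.1(i).* Take $k=\lfloor M/2\rfloor$. The matrix $A$ above is block lower triangular. Its diagonal blocks are $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, followed by one zero if $M$ is odd.

Let $\Lambda$ multiply the $j$-th block by $\delta^j$, where $\delta>0$. It commutes with $Z$, so $(\Lambda A\Lambda^{-1},\Lambda B,C\Lambda^{-1})$ has the same kernel. As $\delta\to0$, the off-diagonal blocks tend to zero and $\theta=\|\Lambda A\Lambda^{-1}\|$ tends to one.

Dividing the state matrix by $\theta$ makes the model non-expansive and multiplies $K_n$ by $\theta^{-(n_1+\dots+n_M)}$. Thus the kernel of (7) is a limit of kernels of real non-expansive models.

For each integer $r<(1-\varepsilon^2)L^k$, its matricization has relative distance $\sqrt{1-r/L^k}>\varepsilon$ from the matrices of rank at most $r$. These finitely many strict inequalities persist for small $\delta$. ∎

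### C.2 The exact upper bound

We use the classification of complex $2\times2\times2$ tensors [13]. Every polynomial that is affine in each of three variables has one of the forms

$$f_1g_1h_1+f_2g_2h_2\qquad\text{or}\qquad f_2g_1h_1+f_1g_2h_1+f_1g_1h_2, \tag{8}$$

where $f_i(z_1)$, $g_i(z_2)$ and $h_i(z_3)$ are affine and may vanish.

We also need two observations about a tensor $S$ in $m$ of the variables. First, $(S-S(0))^{m(L-1)+1}=0$, so the algebra $\mathbb C[S]$ has dimension at most $mL$. Second, this algebra is spanned by the elements $e^{tS}$, and also by the elements $(1-tS)^{-1}$, with $t$ near zero. Indeed, these elements belong to $\mathbb C[S]$, and their derivatives at $t=0$ give all powers of $S$.

*Proof of Theorem 4.2(ii).* We show by induction on $M\ge3$ that

$$\operatorname{rank}(1/Q)\le(M-1)!\,L^{M-2}$$

whenever $Q$ is affine in each variable and $Q(0)\ne0$.

**Three axes.** Write $Q$ as in (8). Some term is nonzero at the origin. After renaming terms or variables, it is the first one, so $g_1$ and $h_1$ are invertible in $\mathcal R$. In the two cases, respectively,

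$$Q=g_1h_1(f_1+f_2S),\quad S=\frac{g_2}{g_1}\cdot\frac{h_2}{h_1},\qquad\text{or}\qquad Q=g_1h_1(f_2+f_1S),\quad S=\frac{g_2}{g_1}+\frac{h_2}{h_1}.$$

The inverse of a unit in a finite-dimensional algebra is a polynomial in that unit. Hence $g_1h_1/Q\in\mathbb C[z_1]\otimes\mathbb C[S]$.

The algebra $\mathbb C[S]$ is spanned by rank-one tensors in $(z_2,z_3)$: the powers of $S$ in the first case, and the exponentials $e^{tS}$ in the second. Choosing a basis among them gives $\operatorname{rank}(1/Q)\le2L$.

**More axes.** Write $Q=Q_0-z_MQ_1$ and $S=Q_1/Q_0$, where $Q_0,Q_1$ do not involve $z_M$. Then $Q_0/Q\in\mathbb C[S]\otimes\mathbb C[z_M]$. A basis of $\mathbb C[S]$ consisting of elements $(1-t_jS)^{-1}$ gives

$$\frac1Q=\sum_j\frac{\varphi_j(z_M)}{Q_0-t_jQ_1},$$

with at most $(M-1)L$ terms. The induction hypothesis applies to each denominator, which proves the claim.

Finally, expand $P$ in $z_4,\dots,z_M$ and apply (8) to each coefficient. This gives $\operatorname{rank}P\le3\cdot2^{M-3}$, and submultiplicativity completes the proof. ∎

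## D The Normalized Layer

For real $\beta\in(-1,1)$, let $b(x)=(x-\beta)/(1-\beta x)$. With two axes we write $(x,y)$ for $(z_1,z_2)$.

### D.1 Upper bound for two axes

Write $A=(a_{ij})$ with $|a_{ij}|\le1/2$, and $a_{11}=\gamma|a_{11}|$ with $|\gamma|=1$. Define

$$f(x)=\frac{\gamma x/2}{1-a_{11}x},\qquad g(y)=\frac{2\bar\gamma a_{12}a_{21}\,y}{1-a_{22}y}.$$

Then $Q=(1-a_{11}x)(1-a_{22}y)(1-fg)$. Since $QK=P$ has rank at most two, so does $(1-fg)K$. The identity

$$1-b(f)b(g)=\frac{(1-\beta^2)(1-fg)}{(1-\beta f)(1-\beta g)},$$

followed by a geometric sum, shows that

$$\operatorname{rank}\big(K-b(f)^kb(g)^kK\big)\le2k. \tag{9}$$

We next bound the remainder $b(f)^kb(g)^kK$. Let $0<r\le1$, and let $h$ be analytic on $|x|\le r$. Multiplication by $h(x)$ in $\mathcal R$ has operator norm at most $r^{-L}\sup_{|x|\le r}|h|$. To see this, conjugate by $\operatorname{diag}(r^i)$, which gives a finite section of the Toeplitz operator with symbol $h(rx)$.

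Since $|g|\le1$ on the unit disc, multiplication by $b(g)^k$ has norm at most one.

For $1\le k\le L$, put

$$t=\frac k{7L},\qquad r=\frac{1-3t^2}{1+3t^2}\ge e^{-7t^2}.$$

The function $f$ maps $|x|\le r$ onto a disc with a real diameter contained in $[-1/2,r]$. Choose $\beta$ so that $b(-1/2)=-b(r)$. Then $b$ maps the disc with diameter $[-1/2,r]$ onto the disc centered at zero with radius

$$\tanh\!\Big(\tfrac12\big(\operatorname{artanh}r+\operatorname{artanh}\tfrac12\big)\Big)=\frac{1-t}{1+t}\le e^{-2t}.$$

Therefore

$$\|b(f)^kb(g)^kK\|_F\le e^{7Lt^2-2kt}\|K\|_F=e^{-k^2/(7L)}\|K\|_F.$$

Take $k=\lceil\sqrt{7L\log(1/\varepsilon)}\rceil$ in (9). If this exceeds $L$, use $\operatorname{rank}K\le L$ instead. This proves the upper bound in Theorem 4.3(i). ∎

**Boundary relaxation.** The implementation in [1] also modifies the recurrence and the readout on the first row and column. In that case $QK$ is supported on the first two rows and columns, so it has rank at most four. The upper bound then holds with $4$ in place of $2$. The lower bound below concerns the unmodified recurrence.

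### D.2 Lower bound for two axes

For any $M$ and $0<r<1$, let all entries of $A$ equal $r/M$, all entries of $B$ equal $1/M$, and all entries of $C$ equal $1$. Then $C(I-ZA)=(1-\frac rM\sum_mz_m)C$, so

$$F=\Big(1-\frac rM\sum_mz_m\Big)^{-1}. \tag{10}$$

Let $M=2$, and let $K^\infty$ be the infinite coefficient matrix of (10). Write $r=2\beta/(1+\beta^2)$ with $0<\beta<1$. The Laguerre functions

$$\phi_j(x)=\frac{\sqrt{1-\beta^2}}{1-\beta x}\,b(x)^j,\qquad j\ge0,$$

have orthonormal coefficient sequences [14]. Summing a geometric series gives

$$(1+\beta^2)\sum_{j\ge0}\beta^{2j}\phi_j(x)\phi_j(y)=\frac{1+\beta^2}{1+\beta^2-\beta(x+y)}=F.$$

This is a singular value decomposition, so the best rank-$k$ approximation of $K^\infty$ has relative error $\beta^{2k}$. If $r=e^{-t}$, then

$$\log(1/\beta^2)=2\operatorname{arcosh}(e^t)\le2\big(t+\sqrt{2t}\big)\le5\max\{t,\sqrt t\}. \tag{11}$$

Choose $r=\varepsilon^{1/L}$. The antidiagonal $i+j=n$ of $K^\infty$ has squared norm $r^{2n}4^{-n}\binom{2n}{n}$, and $4^{-n}\binom{2n}{n}$ decreases with $n$. Every entry outside the $L\times L$ square has $i+j\ge L$. Hence

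$$\|K^\infty-K\|_F\le r^L\|K^\infty\|_F=\varepsilon\|K^\infty\|_F.$$

For $k=\operatorname{rank}_\varepsilon(K)$, the triangle inequality now gives $\beta^{2k}\le2\varepsilon\le\sqrt\varepsilon$. By (11), with $t=\log(1/\varepsilon)/L$,

$$k\ge\frac{\log(1/\varepsilon)}{10\max\{t,\sqrt t\}}=\frac1{10}\min\Big\{L,\sqrt{L\log(1/\varepsilon)}\Big\}.\qquad∎$$

### D.3 Any number of axes

**Upper bound.** Since $\|A\|_F\le1$, every singular value of $A$ except the largest has square at most $1/2$. Let $v^0$ be a top right singular vector. For $v\in\Omega$, the bound $|Ev|\le\rho$ shows that the component $v^\perp$ orthogonal to $v^0$ has norm at most $\sqrt2\rho$.

Both $\Omega$ and $\zeta$ are invariant under multiplication of $v$ by a unit scalar. We may therefore assume $v=tv^0+v^\perp$ with $0\le t\le R$.

Split $[0,R]$ into $\lceil R/\rho\rceil$ intervals of length at most $\rho$. Two vectors $v,v'$ belonging to the same interval satisfy $|v-v'|\le3\rho$. Their phases satisfy

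$$|(\tau_m-\tau_m')v_m|\le|\tau v-Av|+|A(v-v')|+|Av'-\tau'v'|+|v'-v|\le8\rho.$$

Together with (4), this gives $|\zeta_m(v)-\zeta_m(v')|\le13\rho$. Thus at most $cR/\rho$ polydiscs of radius $\rho$ cover $\zeta(\Omega)$.

Using this count in the proof of Theorem 4.1(ii) gives

$$\operatorname{rank}_\varepsilon(K)\le cR\rho^{2M-3}\le c\sqrt L\,\ell^{M-3/2}.$$

The cases $L\le N$ and $\ell>L$ again follow from $\operatorname{rank}K\le L^{M-1}$.

**Lower bound.** Use (10) with $\varepsilon=L^{-2M}$ and $r=\varepsilon^{1/L}$. Its coefficients are nonnegative, and those of total degree $j$ sum to $r^j$.

Suppose that $T$ has rank $k$ and $\|K-T\|_F\le\varepsilon\|K\|_F$. For large $L$, the $\ell_1$ distance from $T$ to the infinite coefficient array is at most

$$\frac{(L^{M/2}+1)\,\varepsilon}{1-r}\le\frac1L.$$

Setting $z_3=\dots=z_M=1$ increases neither this distance nor the rank. It turns (10) into

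$$\frac{\kappa}{1-r'(z_1+z_2)/2},\qquad\text{where }\kappa\ge1,\quad\frac1{r'}-1=\frac M2\Big(\frac1r-1\Big).$$

The coefficient matrix of this function has Frobenius norm at least one, and $\log(1/r')\le c\log L/L$ for large $L$.

Let $\beta$ correspond to $r'$ as in D.2. The singular value decomposition there gives $\beta^{2k}\le1/L$. By (11), $k\ge c^{-1}\sqrt{L\log L}$. This completes the proof of Theorem 4.3. ∎
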